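# DIRICHLET MIXTURES WITH A RANDOM PRECISION: POSTERIOR RATES WITHOUT LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

Posterior convergence of a Dirichlet mixture is usually proved by checking a metric entropy condition and, separately for each kernel, a prior mass condition. The second step loses a logarithmic factor. We show that, when the precision parameter has a gamma prior, an entropy bound of polynomial type implies the matching prior mass bound, provided the true mixing distribution has a positive density with mild logarithmic moments. For any kernel whose likelihood ratios obey such a bound in $L_p$ for some $p>2$, the posterior then converges in $L_1$ at the entropy rate. For variance-gamma kernels, a single prior attains the minimax $L_1$-rate $n^{-\beta/(2\beta+d)}$, with no logarithmic factor and for all $\beta>0$, at densities on $\mathbb R^d$ that have all moments and a locally $\beta$-Hölder logarithm with polynomially growing norms.

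## 1. Introduction

A kernel $K(x,\theta)$ maps a distribution $P$ to the density $K(x,P)=\int K(x,\theta)\,dP(\theta)$. If $P$ follows the Dirichlet process $D_{M\alpha}$, with base probability $\alpha$ and precision $M$, one obtains the Dirichlet mixture prior of Lo (1984). In applications $M$ is often given a gamma prior, following Escobar and West (1995).

Ghosal, Ghosh and Ramamoorthi (1999) proved consistency of Dirichlet mixtures of normals from two conditions: the prior charges Kullback–Leibler neighborhoods of the true density, and it is nearly carried by a set of small metric entropy. They also raised the possibility of letting $M$ vary with the sample size. Quantitative forms of the two conditions give rates [Ghosal, Ghosh and van der Vaart (2000)].

The entropy condition leads to the equation $J(\varepsilon)\approx n\varepsilon^2$ of minimax theory [Le Cam (1973), Birgé (1983)]. The prior mass condition has been verified one kernel at a time. One constructs an approximating mixture with $N$ atoms and then prescribes every atom and weight to high accuracy, an event of probability $\exp(-CN\log n)$. The resulting rates miss the minimax rate by at least a power of $\log n$. See Ghosal and van der Vaart (2007), Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013) for normal kernels, Salomond (2014) for uniform kernels, and Gao and van der Vaart (2016) and Rousseau and Scricciolo (2024) for the Laplace kernel.

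Adaptation without logarithmic loss is known for specially designed priors on log densities [Ghosal, Lember and van der Vaart (2008), Gao and Zhou (2016)]. To our knowledge it has not been obtained for a Dirichlet mixture.

Our main result is that, once $M$ is random, prior mass can be deduced from entropy with no loss. It requires an entropy bound of polynomial type and a mixing distribution with a positive density satisfying logarithmic moment conditions. Nothing else about the kernel is used.

Section 2 states this result and a general rate theorem, both proved in the Appendix. Section 3 treats a fixed kernel. At regular mixing densities it gives the rate $n^{-2/5}$ for Laplace mixtures and $n^{-1/3}$ for decreasing densities. It also shows that, for Laplace mixtures, a fixed precision makes the posterior strictly slower. Section 4 proves exact minimax adaptation, over positive densities with all moments and locally Hölder logarithms, when the kernel is a gamma scale mixture of normals. Section 5 discusses extensions and the cases not covered, among them the normal kernel with a single window length.

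## 2. Prior mass and rate theorems

The sample space and $\Theta$ are Polish, and densities are taken with respect to a $\sigma$-finite measure. The observations $X_1,X_2,\dots$ are i.i.d. with density $f_0$ and law $P_{f_0}$. Unless stated otherwise,

$$M\sim\text{a gamma distribution},\qquad P\mid M\sim D_{M\alpha},$$

and $\Pi$ is the induced prior on densities. We write $H$ for the Hellinger distance. The letters $C$ and $c$ denote positive constants that may change from line to line.

**DEFINITION 1.** The posterior *converges at rate* $\varepsilon_n$ if, for some $B<\infty$,

$$\Pi(\|f-f_0\|_1>B\varepsilon_n\mid X_1,\dots,X_n)\to0\quad\text{a.s.}$$

**DEFINITION 2.** For a subset $\mathscr C$ of a normed space, $J(u,\mathscr C)$ is the logarithm of the least number of closed balls of radius $u$ that cover $\mathscr C$.

Let $F$ be a measurable map from $\Theta$ into a separable Banach space, and put $F(P)=\int F\,dP$. Let $W\ge1$ be a measurable function on $\Theta$, and let $\mathscr C$ be the closed, symmetric, convex hull of $\{F(\theta)/W(\theta):\theta\in\Theta\}$. The weight $W$ accommodates unbounded $F$; the basic case is $W=1$.

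**THEOREM 1.** *Let $\gamma>0$, $b>1$ and $s>2b/(\gamma(b-1))$. Suppose that $m\ge1$ and $\varepsilon>0$ satisfy*

$$J(u,\mathscr C)\le m(\varepsilon/u)^\gamma\qquad\text{for all }u\ge\varepsilon.\tag{1}$$

*Let $Q$ be a probability with a density $q=dQ/d\alpha$ such that*

$$\int W^b\,dQ+\int(\log_+q)^s\,dQ+\int\log_+(1/q)\,d\alpha\le\Lambda.\tag{2}$$

*Then there is an integer $1\le M\le Cm$ for which*

$$D_{M\alpha}\Big\{P:\int W\,dP\le C,\ \|F(P)-F(Q)\|\le C\varepsilon\Big\}\ge e^{-Cm}.$$

*The constant $C$ depends only on $\gamma,b,s$ and $\Lambda$.*

The exponent has the best possible order in general, since no prior can give mass greater than $e^{-m}$ to each of $e^m$ disjoint balls. For Gaussian measures, the link between entropy and small balls is due to Kuelbs and Li (1993), and it underlies the rate theory of van der Vaart and van Zanten (2008). The Gaussian argument relies on symmetry and on shifts of the measure, neither of which is available here.

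**DEFINITION 3.** The prior is *testable at rate* $\varepsilon_n$ if for every $A$ there are $B$, sets of densities $\mathscr F_n$ and nonrandomized tests of $f_0$ against $\{f\in\mathscr F_n:\|f-f_0\|_1>B\varepsilon_n\}$ such that, for large $n$, both error probabilities and $\Pi(\mathscr F_n^c)$ are at most $\exp(-An\varepsilon_n^2)$.

In the next theorem the kernel $K_\tau$ may depend on a hyperparameter $\tau$, which has prior $\mu$ and is independent of $(M,P)$.

**THEOREM 2.** *Let $p>2$, let $n^{c-1/2}\le\varepsilon_n\le n^{-c}$ for large $n$, and put $m_n=n\varepsilon_n^2$. Suppose that for large $n$ there is a set $T_n$, with $\mu(T_n)\ge e^{-Cm_n}$, on which the following hold uniformly:*

(i) *For some integer $1\le M\le Cm_n$, with $D_{M\alpha}$-probability at least $e^{-Cm_n}$, the density $f=K_\tau(\cdot,P)$ satisfies*

$$H(f,f_0)\le C\varepsilon_n,\qquad P_{f_0}\{f<f_0/2\}\le C\varepsilon_n^p.\tag{3}$$

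(ii) $\int f_0\,[\log_+(f_0/K_\tau(\cdot,\alpha))]^j\le C_j$ *for every $j\ge1$.*

*If the prior is testable at rate $\varepsilon_n$, then the posterior converges at rate $\varepsilon_n$.*

**REMARK 1.** As in Giné and Nickl (2011), tests can be built from linear estimators. Let $\mathbb P_n$ be the empirical distribution, and let $|\cdot|_n$ be a seminorm on signed measures bounded by $C$ times the total variation norm. Suppose that

$$E_{f_0}|\mathbb P_n-P_{f_0}|_n\le C\varepsilon_n,\qquad \|f-f_0\|_1\le C\big(|P_f-P_{f_0}|_n+\varepsilon_n\big)\ \text{ on }\mathscr F_n.$$

Under an alternative in Definition 3, the statistic $|\mathbb P_n-P_{f_0}|_n$ has mean at least $(B/C-1)\varepsilon_n$, by Jensen's inequality. Reject when it exceeds half this value. For large $B$, the bounded differences inequality bounds both errors by $\exp(-cB^2n\varepsilon_n^2)$.

We shall also use one consequence of the stick-breaking construction of Sethuraman (1994). Let $\mathscr M_N$ be the set of $P$ that give mass at least $3/4$ to some set of $N$ points. The mass left after $N$ breaks is $e^{-G/M}$, where $G$ is gamma with shape $N$. Hence

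$$D_{M\alpha}(\mathscr M_N^c)\le(M\log4)^N/N!\le(4M/N)^N.\tag{4}$$

## 3. Dirichlet mixtures: a fixed kernel

Call $Q$ *regular* if it has a density $q=dQ/d\alpha$ such that $\int\log_+(1/q)\,d\alpha<\infty$ and $\log_+q$ has finite moments of all orders under $Q$. This holds, for instance, if $q$ is bounded away from zero and infinity.

**THEOREM 3.** *Let $K$ be any kernel and let $f_0=K(\cdot,Q)$ with $Q$ regular. Suppose that, for some $p>2$, the set $\mathscr G$ of all ratios $K(\cdot,P)/f_0$ satisfies $J(u,\mathscr G)\le\psi(u)$ in $L_p(P_{f_0})$, where $\psi>0$ is finite and $u^\gamma\psi(u)$ is nonincreasing for some $\gamma>0$. If*

$$\psi(\varepsilon_n)\le n\varepsilon_n^2$$

*and $\varepsilon_n\le n^{-c}$ for large $n$, then the posterior converges at rate $\varepsilon_n$.*

**PROOF.** Since $q>0$ a.e., we may discard an $\alpha$-null set of $\theta$ and assume that every $K(\cdot,\theta)$ vanishes a.e. on $\{f_0=0\}$. Take $F(\theta)=K(\cdot,\theta)/f_0$ and $W=1$, and let $D$ bound the norms of the elements of $\mathscr G$.

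The set $\mathscr C$ is the closure of $\{ag_1-(1-a)g_2:0\le a\le1,\ g_i\in\mathscr G\}$. Thus for $u\le D$,

$$J(2u,\mathscr C)\le2\psi(u)+\log(1+D/u)\le C\psi(u),$$

and $J(2u,\mathscr C)=0$ for $u>D$. So (1) holds with $\varepsilon=2\varepsilon_n$ and $m=Cn\varepsilon_n^2$. Also $n\varepsilon_n^2\ge\psi(1)\varepsilon_n^{-\gamma}$ grows at least as a power of $n$.

On the event in Theorem 1, $f/f_0-1$ has $L_p(P_{f_0})$-norm at most $C\varepsilon_n$. This implies (3), and gives condition (i) of Theorem 2. Condition (ii) follows from regularity, because for $A=\{f_0>t^2K(\cdot,\alpha)\}$,

$$P_{f_0}(A)\le Q(q>t)+t\int_AK(\cdot,\alpha)\le Q(q>t)+1/t.$$

Finally, the model is covered by $\exp(n\varepsilon_n^2)$ sets of $L_1$-diameter at most $2\varepsilon_n$. From each set that meets the alternative, choose a member $f_i$ of the alternative. Reject if, for some $i$, the empirical frequency of $\{f_i>f_0\}$ exceeds its $P_{f_0}$-probability by $B\varepsilon_n/4$. This is the construction of Ghosal, Ghosh and Ramamoorthi (1999). By Hoeffding's inequality, both errors are at most $\exp\{(1-cB^2)n\varepsilon_n^2\}$ for large $B$. □

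**REMARK 2.** The same proof applies if the entropy bound is assumed for the weighted hull $\mathscr C$, where $\int W^b\,dQ<\infty$ for some $b>1$, and testability is checked separately.

For an integer $k\ge1$ and $h>0$, let $K_{k,h}$ be the density on $\mathbb R^d$ with Fourier transform $(1+h^2|\omega|^2)^{-k}$. This *variance-gamma* kernel is the density of $h\sqrt{2G}\,Z$, where $Z$ is standard normal and $G$ is an independent gamma variable with shape $k$. It satisfies $(1-h^2\Delta)^kK_{k,h}=\delta_0$, and $k=1$ gives the Laplace kernel. We use two known facts.

(A) For $|j|<2k$, the function $e^{|x|/2}D^jK_{k,1}(x)$ is integrable. For every $j$, $|D^jK_{k,1}|\le C_jK_{k,1}$ on $\{|x|\ge1\}$. These follow from the asymptotics of Bessel kernels [Aronszajn and Smith (1961)].

(B) Let $1\le p\le\infty$ and $2k>d(1-1/p)$. On a fixed ball, the functions $K_{k,1}*\nu$ with $\|\nu\|_{TV}\le1$ have $L_p$-entropy at most $Cu^{-d/(2k)}$. They form a bounded set in the Besov space $B^{2k}_{1,\infty}$, so this is the entropy bound for Besov embeddings [Edmunds and Triebel (1996), Section 3.3].

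**EXAMPLE 1.** Let $K(x,\theta)=K_{k,1}(x-\theta)$ with $4k>d$, let $\alpha$ be uniform on $\Theta=[-1,1]^d$, and let $Q$ be regular. On a large ball $f_0$ is bounded below, and (B) applies with some $p>2$. Outside this ball, all $\theta$-derivatives of $K(x,\theta)/f_0(x)$ are bounded, by (A). Piecewise Taylor expansion in $\theta$ shows that this region contributes entropy $O(u^{-\eta})$ for every $\eta>0$. Theorem 3 therefore gives the rate

$$n^{-2k/(4k+d)}.$$

This is the minimax rate already for $1/2\le q\le2$. Indeed, adding to $K(\cdot,\alpha)$ the usual array of bumps of width $\delta$ and height $c\delta^{2k}$ keeps $q$ in that range, so Assouad's lemma applies.

For the Laplace kernel on the line the rate is $n^{-2/5}$. Gao and van der Vaart (2016) obtained $n^{-3/8}$ for arbitrary compactly supported $Q$, and Rousseau and Scricciolo (2024) obtained $n^{-2/5}$ under conditions on the mixing density, both up to logarithmic factors. For the Laplace kernel with known scale in dimensions 2 and 3 we get $n^{-2/(4+d)}$. Bariletto, Le, Rinaldo and Ho (2026) report that no $L_1$-rate was available for this multivariate kernel.

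**EXAMPLE 2.** With the same $\alpha$ and $Q$, let $K(x,\theta)=\prod_{i\le d}\frac12e^{-|x_i-\theta_i|}$. A ratio in $\mathscr G$ has the same value at $x$ as at the nearest point of $\Theta$. The mixtures are bounded in the space $S^2_{1,\infty}B$ of dominating mixed smoothness. On a cube, its unit ball has entropy at most $Cu^{-1/2}\log^C(e+1/u)$ in the uniform norm [Vybíral (2006)]. So the rate is $n^{-2/5}(\log n)^C$ in every dimension. Here the logarithm comes from the entropy bound.

**EXAMPLE 3.** Let $K(x,\theta)=\theta^{-1}1\{0<x\le\theta\}$, with $\alpha$ uniform on $(0,1)$. Let $f_0$ be decreasing and Lipschitz on $[0,1]$, with $f_0(1)=0$ and $\int_0^1\log|f_0'|>-\infty$. Then $q(\theta)=\theta|f_0'(\theta)|$ is regular.

Take $p=3$ and $W(\theta)=\theta^{-1}(f_0(0)/f_0(\theta))^{2/3}$. Then $\int W^b\,dQ<\infty$ for $b<3/2$. The $L_3(P_{f_0})$-norm of $g/f_0$ is the Lebesgue $L_3$-norm of $gf_0^{-2/3}$. The functions $f_0^{-2/3}K(\cdot,\theta)/W(\theta)$ are uniformly bounded and of uniformly bounded variation, so $J(u,\mathscr C)\le C/u$.

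For the tests, divide $(0,1)$ into $N=\lceil n^{1/3}\rceil$ equal intervals $I_j$. A decreasing $f$ is at least $NP_f(I_{j+1})$ on $I_j$. Hence

$$\|f-f_0\|_1=2\int(f_0-f)_+\le2\sum_j|P_f(I_j)-P_{f_0}(I_j)|+C/N.$$

Remark 1 applies with $|\nu|_n=\sum_j|\nu(I_j)|$, and Remark 2 gives the rate $n^{-1/3}$. Salomond (2014) obtained $(n/\log n)^{-1/3}$, for a wider class of $f_0$.

The gamma prior on $M$ improves the posterior itself, and not only the bound, as the next result shows.

**THEOREM 4.** *In Example 1, let $d=k=1$, let $q$ be bounded, and let $M$ be a fixed number. Then, for some $c>0$,*

$$\Pi\big(\|f-f_0\|_1\le c(n/\log n)^{-2/5}\mid X_1,\dots,X_n\big)\to0\quad\text{in probability}.$$

**PROOF.** Divide $\Theta$ into $N=\lceil(n/\log n)^{1/5}\rceil$ equal intervals, and move the $Q$-mass of each to its barycenter. This changes $f_0$ by a factor $1+O(N^{-2})$, uniformly in $x$. The same holds for any $P$ whose masses on disjoint intervals of length $N^{-2}$ containing the barycenters match these weights to within $2N^{-2}$ in total.

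Such $P$ have prior probability at least $e^{-CN\log N}$. Since $nN^{-4}\le CN\log N$, the integrated likelihood ratio is at least $e^{-CN\log N}$ with probability tending to one. These two steps are Lemmas 6.1 and 8.1 of Ghosal, Ghosh and van der Vaart (2000).

Now let $P\in\mathscr M_{N'}$. Because $q$ is bounded, there is a smooth $0\le\zeta\le1$ that equals one at the $N'$ points and has $\int\zeta\,dQ\le1/4$ and $|\zeta''|\le CN'^2$. Then

$$\tfrac12\le\int\zeta\,d(P-Q)=\int(\zeta-\zeta'')(f-f_0)\le CN'^2\|f-f_0\|_1.$$

By (4), the $L_1$-ball of radius $cN'^{-2}$ about $f_0$ has prior mass at most $(4M/N')^{N'}$. This also bounds the expected likelihood ratio integrated over the ball. Take $N'$ to be a large multiple of $N$ and apply Markov's inequality. □

## 4. Dirichlet mixtures: adaptive estimation

We now consider $f=K_{k,h}*P$ on $\mathbb R^d$, where $k$, $h$ and $(M,P)$ are independent. Thus each observation is normal, with a mean drawn from $P$ and a variance drawn from a gamma distribution of unknown shape and scale. Write $\langle x\rangle=1+|x|$. We assume the following.

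(a) The base measure $\alpha$ has all moments and a density $a$ with $|\log a(x)|\le C\langle x\rangle^C$.

(b) The prior for $k$ has unbounded support in $\{1,2,\dots\}$.

(c) $\Pr(t\le h\le2t)\ge\exp(-Ct^{-d})$ for small $t$.

For example, $\alpha$ may be normal, $k$ geometric, and $h$ or $1/h$ gamma.

Let $\|g\|_{\beta,x}$ be the Hölder norm of order $\beta$ on the unit ball about $x$. It bounds the derivatives of order at most $\lceil\beta\rceil-1$, and the Hölder constants of the highest of these for the remaining exponent.

**THEOREM 5.** *Assume* (a)–(c). *Let $f_0$ be a positive density with finite moments of all orders such that, for some $\beta>0$ and $L<\infty$,*

$$\|\log f_0\|_{\beta,x}\le L\langle x\rangle^L\qquad\text{for all }x.\tag{5}$$

*Then the posterior converges at rate $n^{-\beta/(2\beta+d)}$.*

The prior depends on neither $n$ nor $\beta$, and the rate is the minimax $L_1$-rate for smoothness $\beta$. Condition (5) is of the type used by Kruijer, Rousseau and van der Vaart (2010), who assume exponential tails and obtain this rate on the line up to a power of $\log n$. A rescaled Gaussian prior of finite smoothness has a similar adaptive property in the white noise model [Szabó, van der Vaart and van Zanten (2013)].

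We prove the theorem through three lemmas. Put

$$\sigma=n^{-1/(2\beta+d)},\qquad\varepsilon_n=\sigma^\beta,\qquad m_n=n\varepsilon_n^2=\sigma^{-d}.$$

By (5), $f_0\ge f_0(x)/2$ on a ball about $x$ of radius $c\langle x\rangle^{-C}$. The moment condition then implies that $f_0(x)$, and hence $\|f_0\|_{\beta,x}$, decays faster than any power of $\langle x\rangle$.

For the first two lemmas, fix $k$ of positive prior probability with $r=2k>\max(\beta,d)$. Let $h\in[h_n,2h_n]$, where $h_n=\sigma^{1-\beta/r}$, and write $K=K_{k,h}$. Let $B_R$ be the ball about the origin of radius $R=\sigma^{-\eta}$, where $\eta>0$ is sufficiently small in terms of $\beta,L$ and $r$. All bounds below hold for large $n$, uniformly in $h$.

For $x\in B_{3R}$ and all $\theta$,

$$f_0(x)\ge e^{-1/(4\sqrt h)},\qquad f_0(\theta)\le Cf_0(x)e^{|x-\theta|/(4h)}.\tag{6}$$

The first bound holds because $|\log f_0(x)|\le CR^L$. The second follows from (5) when $|x-\theta|\le\sqrt h$, and otherwise from the first bound and the boundedness of $f_0$.

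Let $0\le\chi\le1$ be a smooth function equal to one on $B_{2R}$ and supported in $B_{3R}$, with derivatives bounded uniformly in $n$.

**LEMMA 1.** *There is a probability $Q$, with Lebesgue density between $f_0/3$ and $3f_0$, such that $|(K*Q)/f_0-1|\le C\varepsilon_n\langle x\rangle^C$ on $B_R$.*

**PROOF.** Let $\chi_z$ be a smooth partition of unity formed by lattice translates of one function, with $\chi_z$ supported within distance $1/2$ of $z$. Let $g_z$ be the convolution of $\log f_0$ with a smooth, compactly supported kernel of order greater than $\beta$, at bandwidth

$$\sigma_z=A\sigma\langle z\rangle^{L/(r-\beta)}.$$

For $z\in B_{4R}$ these bandwidths tend to zero uniformly. Put $g=\sum_z\chi_zg_z$ on $B_{3R}$. The standard bounds for mollification give, for $|j|\le r$,

$$|g-\log f_0|\le C\langle x\rangle^L\sigma_x^\beta,\qquad|D^jg|\le C\langle x\rangle^L\sigma_x^{-(|j|-\beta)_+},$$

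with $C$ independent of $A$. In particular, $g-\log f_0\to0$ uniformly on $B_{3R}$.

If $|j|=r$, then $h^r|D^jg|\le CA^{\beta-r}$. If $1\le|j|<r$, then $h^{|j|}|D^jg|$ is at most $CR^L$ times a positive power of $\sigma$, and tends to zero. So, given $\delta>0$, we can fix $A$ such that

$$h^{|j|}|D^jg|\le\delta\quad\text{on }B_{3R},\qquad1\le|j|\le r.\tag{7}$$

Let $v=(1-h^2\Delta)^k(\chi e^g)$, so that $K*v=\chi e^g$. By (7) with $\delta$ small, $f_0/2\le v\le2f_0$ on $B_{2R}$, and $|v|\le Cf_0$ everywhere.

Let $v_1$ equal $v$ on $B_{2R}$ and $f_0$ elsewhere. Since $\int v=\int\chi e^g$, we have $\int v_1=1+O(\varepsilon_n)$. On $B_R$, (A) and (6) give

$$|K*v_1-e^g|\le Ce^{-R/(2h)}\le\varepsilon_nf_0.$$

Take $Q$ with density $v_1/\int v_1$. □

**LEMMA 2.** *Let $F(\theta)=1_{B_R}K(\cdot-\theta)/f_0\in L_3(P_{f_0})$ and $W=(\|f_0\|_\infty/f_0)^{3/4}$. Then $J(u,\mathscr C)\le Cm_n(\varepsilon_n/u)^{d/r}$ for all $u>0$.*

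**PROOF.** With $g$ as above, put $\zeta_\theta=\chi e^{-3g/4}/W(\theta)$ and $G_\theta=\zeta_\theta K(\cdot-\theta)$. By (6) and (7),

$$h^{|j|}|D^j\zeta_\theta(x)|\le Ce^{|x-\theta|/(4h)},\qquad|j|\le r.$$

By Leibniz's rule, $(1-h^2\Delta)^kG_\theta$ equals $\zeta_\theta(\theta)\delta_\theta$ plus terms in which $K$ is differentiated fewer than $r$ times. By (A), its total variation is at most $C$.

The operator

$$(1-\Delta)(1-h^2\Delta)^{-1}=h^{-2}\big[1-(1-h^2)(1-h^2\Delta)^{-1}\big]$$

has norm at most $2h^{-2}$ on finite measures. Hence every $G$ in the symmetric convex hull of the $G_\theta$ has the form $K_{k,1}*\nu$ with $\|\nu\|_{TV}\le Ch^{-r}$.

On the unit cube at $z\in\mathbb Z^d$, approximate these functions uniformly to within $u\langle z\rangle^{2r}$. By (B), the logarithm of the number of approximants needed for all cubes together is at most

$$C\sum_z\big(h^ru\langle z\rangle^{2r}\big)^{-d/r}\le C(h^ru)^{-d/r}\le Cm_n(\varepsilon_n/u)^{d/r}.$$

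The linear map $G\mapsto1_{B_R}e^{3g/4}G/f_0$ sends $G_\theta$ to $F(\theta)/W(\theta)$. The cubed norm of the image of $G$ is at most $C\int|G|^3f_0^{1/4}$. As $f_0$ decays rapidly, the images of the approximants form a $Cu$-net for $\mathscr C$. □

The third lemma concerns all values of $k$ and $h$. Let $U$ be a real, even Schwartz function whose Fourier transform equals one on the unit ball, and write $U_t=t^{-d}U(\cdot/t)$.

**LEMMA 3.** *For every $A_1$ there are $c_1\in(0,1]$ and $C$ such that the following holds for large $n$, with $t=c_1\sigma$. If $f=K_{k,h}*P$, with any $k$ and $h$, and $P\in\mathscr M_N$ for some $N\le A_1m_n$, then*

$$\|f-f_0\|_1\le C\big(\|U_t*(f-f_0)\|_1+\varepsilon_n\big).$$

**PROOF.** Put $S=\|U_t*(f-f_0)\|_1$ and $\lambda=(1+h^2/(4t^2))^{-k}$. For the normal density $\phi_v$ with covariance $v^2I$,

$$\|\phi_v-U_t*\phi_v\|_1\le Ce^{-v^2/(8t^2)}.$$

To see this, scale to $t=1$. The bound is trivial for $v\le1$. For $v>1$, the left side is controlled by the $L_2$-norms of the derivatives of order at most $d$ of its Fourier transform, and these are at most $Cv^Ce^{-v^2/2}$.

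Averaging over the variance gives $\|f-U_t*f\|_1\le C\lambda$. Also $\|f_0-U_t*f_0\|_1\le Ct^\beta$, because the moments of $U$ of positive order vanish. Hence

$$\|f-f_0\|_1\le C\lambda+S+Ct^\beta,\tag{8}$$

and it remains to bound $\lambda$.

Fix a smooth, compactly supported $0\le\zeta\le1$ with $\int\zeta f_0\ge3/4$. The variables $G/k$, for $G$ gamma with shape $k\ge1$, are uniformly bounded away from zero in probability. So $\int\zeta f\le1/4$ whenever $kh^2$ exceeds a suitable constant $C_0$. Since $U_t*\zeta\to\zeta$ uniformly, we then have $S\ge1/4$, and the assertion is trivial. We may thus assume $kh^2\le C_0$.

Let $\Phi$ be a Schwartz probability density with spectrum in $\{|\omega|\le1/(2\sqrt d)\}$, scaled in the same way as $U$. Then $\Phi_t*U_t=\Phi_t$. By Bernstein's inequality, $\Delta$ has norm at most $1/(4t^2)$, in $L_1$ and in $L_\infty$, on functions with spectrum in $\{|\omega|\le1/(2\sqrt d\,t)\}$. Write

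$$\Phi_t*P=(1-h^2\Delta)^k\Phi_t*(f-f_0)+(1-h^2\Delta)^k\Phi_t*f_0.\tag{9}$$

The first term on the right has $L_1$-norm at most $S/\lambda$.

For the second term, $\|\Delta^j\Phi_t*f_0\|_\infty$ is at most $C$ if $2j<\beta$, and at most $Ct^\beta(4t^2)^{-j}$ if $2j\ge\beta$. The latter bound follows from smoothness for the least such $j$, and from Bernstein's inequality for the others. By the binomial formula and $kh^2\le C_0$, the second term in (9) is uniformly bounded by $C_2(1+t^\beta/\lambda)$, where $C_2$ does not depend on $k,h$ or $c_1$.

Let $E$ be the union of the balls of radius $Ct$ about the $N$ points that carry mass $3/4$, with $C$ so large that $\int_E\Phi_t*P\ge1/2$. The volume of $E$ is at most $CA_1c_1^d$. Choose $c_1$ to make it at most $1/(4C_2)$. Integrating (9) over $E$ gives

$$\frac12\le\frac S\lambda+\frac14\Big(1+\frac{t^\beta}\lambda\Big).$$

Thus $\lambda\le4S+t^\beta$, and (8) completes the proof. □

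**PROOF OF THEOREM 5.** Apply Theorem 2 with $\tau=(k,h)$ and $T_n=\{k\}\times[h_n,2h_n]$. Since $h_n\ge\sigma$, condition (c) gives $\mu(T_n)\ge e^{-Cm_n}$.

The measure $Q$ of Lemma 1 has $|\log(dQ/d\alpha)|\le C\langle x\rangle^C$ and $\int W^{7/6}\,dQ\le C\int f_0^{1/8}$. So (2) holds uniformly in $n$ and $h$, with $b=7/6$ and any fixed $s$.

By Theorem 1 and Lemmas 1 and 2, for some $M\le Cm_n$ the following hold with $D_{M\alpha}$-probability at least $e^{-Cm_n}$:

$$\int_{B_R}|f/f_0-1|^3f_0\le C\varepsilon_n^3,\qquad\int W\,dP\le C.$$

Because $W$ grows faster than any power, both $f$ and $f_0$ then give mass $O(\varepsilon_n^3)$ to $B_R^c$. This proves (3) with $p=3$. Condition (ii) holds because $K*\alpha\ge\exp(-C\langle x\rangle^C)$ and $f_0$ is bounded and has all moments.

It remains to check testability. By (4) and the exponential tail of $M$,

$$\Pr(P\notin\mathscr M_N)\le\Pr(M>N/12)+3^{-N}\le e^{-cN}$$

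for large $N$. Take $\mathscr F_n=\{K_{k,h}*P:k\ge1,\ h>0,\ P\in\mathscr M_N\}$, with $N=\lfloor A_1m_n\rfloor$ and $A_1$ large. Put $|\nu|_n=\|U_t*\nu\|_1$, with $t$ from Lemma 3. The Cauchy–Schwarz inequality with weight $\langle x\rangle^{d+1}$ gives

$$E_{f_0}|\mathbb P_n-P_{f_0}|_n\le n^{-1/2}\int(U_t^2*f_0)^{1/2}\le C(nt^d)^{-1/2}\le C\varepsilon_n.$$

Lemma 3 and Remark 1 now provide the tests. □

## 5. Extensions

We note some consequences of the proofs, and their limits.

1. The gamma prior enters only through the bounds $\Pr(j\le M\le j+1)\ge e^{-Cj}$ for $j\ge1$ and, in Theorem 5, an exponential upper tail. Any prior with these properties will do.

2. Theorem 1 also holds for finite mixtures $P=\sum_{i\le M}w_i\delta_{\theta_i}$, with atoms drawn independently from $\alpha$ and weights uniform on the simplex. The third integral in (2) is then unnecessary. In the Appendix one takes $\Omega=\Theta$, $\pi=\alpha$ and $\pi'=Q$, and omits Lemma 4.

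3. Theorem 3 does not apply when $Q$ has a part singular to $\alpha$, or when $q$ vanishes on a set of positive $\alpha$-measure. We do not know the exact rates in these cases.

4. Condition (1) is efficient when the entropy grows like a power of $1/u$. For a normal kernel with a given window length and bounded locations, the entropy grows like a power of $\log(1/u)$. This is why Section 4 mixes over the variance. We make no claim of an exact minimax rate for the normal kernel with a single window length.

## APPENDIX

**PROOF OF THEOREM 1.** We write $D_{M\alpha}$ as a random convex combination of $M$ independent draws from $D_\alpha$. We show that the convex hull of their images comes close to $F(Q)$ with probability at least $e^{-Cm}$. We then show that the required weights have probability at least $e^{-Cm}$ as well. Throughout, constants depend only on $\gamma,b,s$ and $\Lambda$.

Let $\Omega$ be the space of stick-breaking sequences $\omega=(p_j,\theta_j)_{j\ge1}$, and put $P_\omega=\sum_jp_j\delta_{\theta_j}$. Let $\pi$ be the stick-breaking law for precision one. Under $\pi$, the $\theta_j$ are i.i.d. from $\alpha$ and independent of the $p_j$, and $Ep_j=2^{-j}$.

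**LEMMA 4.** *There is a probability $\pi'$ on $\Omega$, with density $\ell=d\pi'/d\pi$, such that $\int P_\omega\,d\pi'=Q$ and $\int(\log_+\ell)^s\,d\pi'\le C$.*

**PROOF.** Let $j_0=\lceil6\Lambda\rceil\ge6$ and $A_j=\{q\ge2^{-j/2}\}$. By (2), $\alpha(A_j)\ge1/2$ for $j>j_0$, and $\sum_j\alpha(A_j^c)\le3\Lambda$. Hence $\prod_{j>j_0}\alpha(A_j)\ge e^{-6\Lambda}$.

For $j>j_0$ put $Q_j=\alpha(\cdot\mid A_j)$. Then

$$\sum_{j>j_0}2^{-j}Q_j\le2\sum_{j>j_0}2^{-j/2}\,Q\le Q.$$

For $j\le j_0$, let $Q_j$ be the difference $Q-\sum_{i>j_0}2^{-i}Q_i$, normalized to a probability. These $Q_j$ are at most $2Q$, and $\sum_{j\ge1}2^{-j}Q_j=Q$.

Define $\pi'$ by keeping the law of the $p_j$ and drawing $\theta_j$ from $Q_j$, independently. Its mean measure is $Q$, and $\ell\le e^{6\Lambda}\prod_{j\le j_0}2q(\theta_j)$. The moment bound follows from (2). □

Define

$$V(\omega)=\int W\,dP_\omega+\int W\,dQ,\qquad Y(\omega)=F(P_\omega)-F(Q),$$

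the latter when $V(\omega)<\infty$. Then $V\ge1$ and $Y\in V\mathscr C$. Moreover $\int Y\,d\pi'=0$, and $\int V^b\,d\pi'\le C$ by Jensen's inequality.

The next lemma adapts the double sampling proof of the $\varepsilon$-net theorem [Haussler and Welzl (1987)]. For related finite-dimensional results on random convex hulls, see Hayakawa, Lyons and Oberhauser (2023). Here and in Lemma 7 we use Hoeffding's inequality in the following form: a Hamming ball of radius $N/5$ contains at most a fraction $e^{-0.18N}$ of $\{0,1\}^N$.

**LEMMA 5.** *Let $\lambda$ be a probability on $\Omega$ under which $Y$ lies in a convex set covered by at most $e^l$ balls of radius $u$, where $l\ge1$. Put*

$$\mathscr Z=\Big\{\int Yg\,d\lambda:\ 0\le g\le20,\ \int g\,d\lambda=1\Big\}.$$

*If $\omega_1,\dots,\omega_N$ are i.i.d. from $\lambda$ and $N\ge20l$, then with probability at least $1/2$ the convex hull of the $Y(\omega_i)$ is within distance $10u$ of $\mathscr Z$.*

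**PROOF.** Suppose that the distance exceeds $10u$. By the Hahn–Banach theorem, there is a linear functional $\varphi$ of norm one with

$$\inf_{\mathscr Z}\varphi>t:=\max_i\varphi(Y(\omega_i))+10u.$$

Then $\lambda\{\varphi(Y)\le t\}<1/20$, since otherwise the normalized indicator of this set would be an admissible $g$. Draw a second sample of size $N$. With conditional probability at least $(19/20)^N\ge e^{-0.06N}$, the convex hulls of the images of the two samples are at least $10u$ apart. Call such samples *separated*.

To bound the probability of separation, fix the $2N$ points. For $\xi\in\{0,1\}^N$, exchange the $i$th points of the two samples whenever $\xi_i=1$. Let $a_\xi$ be the average of $Y$ over the resulting first sample.

If $\xi$ gives separated samples and $\xi'$ differs from $\xi$ in $D$ places, a separating functional shows that $\|a_\xi-a_{\xi'}\|\ge10uD/N$. If $a_\xi$ and $a_{\xi'}$ lie in the same covering ball, this forces $D\le N/5$. So at most a fraction $e^{l-0.18N}$ of the $\xi$ give separated samples.

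The exchanges preserve the joint law of the samples. The probability that the assertion fails is therefore at most $e^{l-0.12N}<1/2$. □

Write $Y_i=Y(\omega_i)$ and $V_i=V(\omega_i)$.

**LEMMA 6.** *There is an integer $m\le N\le Cm$ such that, with $\pi^N$-probability at least $e^{-Cm}$, we have $\sum_{i\le N}\log V_i\le Cm$ and there are $w_i\ge0$ with*

$$\sum w_i\ge1/40,\qquad\sum w_iV_i\le C,\qquad\Big\|\sum w_iY_i\Big\|\le C\varepsilon.\tag{10}$$

**PROOF.** Put $\rho=39/40$, $\kappa=\gamma(1-1/b)/2$ and $l_j=m\rho^{\kappa j}$. Note that $\kappa>1/s$. Let $j_1$ be the last $j\ge0$ with $l_j\ge1$. Let $N_j=\lceil20l_j\rceil$ and $N=\sum_{j=0}^{j_1}N_j$.

We sample in stages $j=0,\dots,j_1$. Stage $j$ starts with a measure $\pi_j\le\pi'$ of mass $\rho^j$, beginning with $\pi_0=\pi'$. By Markov's inequality, for a suitable $C_1$ the complement of

$$\Omega_j=\{V\le C_1\rho^{-j/b},\ \log\ell\le C_1\rho^{-j/s}\}$$

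has $\pi'$-measure at most $\rho^j/2$. Let $\lambda_j$ be the normalized restriction of $\pi_j$ to $\Omega_j$, so that $\lambda_j\le2\rho^{-j}\pi_j$. Draw $N_j$ points independently from $\lambda_j$.

Under $\lambda_j$, $Y$ lies in $C_1\rho^{-j/b}\mathscr C$. By (1), this set is covered by at most $e^{l_j}$ balls of radius

$$u_j=C_1\varepsilon\rho^{-j/b-j\kappa/\gamma}.$$

By Lemma 5, with probability at least $1/2$ there is a probability density $g_j\le20$ such that $\int Yg_j\,d\lambda_j$ is within $11u_j$ of a convex combination of the new $Y_i$. In that case call the stage successful; otherwise put $g_j=1$. By separability, $g_j$ can be chosen measurably from a countable family. Define

$$\pi_{j+1}=\pi_j-\frac{\rho^j}{40}\,g_j\lambda_j.$$

This measure is nonnegative and has mass $\rho^{j+1}$.

Suppose that all stages succeed. Give the points of stage $j$ their convex weights multiplied by $\rho^j/40$. The first two inequalities in (10) are immediate, and $\sum\log V_i\le C\sum_j(1+j)N_j\le Cm$. Since $\int Y\,d\pi_0=0$,

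$$\Big\|\sum w_iY_i\Big\|\le\sum_j\rho^ju_j+\Big\|\int Y\,d\pi_{j_1+1}\Big\|.$$

The sum on the right is at most $C\varepsilon$, because $\rho^ju_j=C_1\varepsilon\rho^{j\kappa/\gamma}$.

For the last term, (1) shows that one ball of radius $\varepsilon(2m)^{1/\gamma}$ covers $\mathscr C$. By symmetry, this radius bounds the norm on $\mathscr C$. Hölder's inequality and $m\rho^{\kappa(j_1+1)}<1$ give

$$\int V\,d\pi_{j_1+1}\le C\rho^{(j_1+1)(1-1/b)}\le Cm^{-2/\gamma}.$$

So the last term is also at most $C\varepsilon$.

All stages succeed with probability at least $2^{-N}$. The law of the whole sample has a density with respect to $\pi^N$ bounded by

$$\prod_j\big[2\rho^{-j}\exp(C_1\rho^{-j/s})\big]^{N_j}.$$

This is at most $e^{Cm}$, because $N_j\le21m\rho^{\kappa j}$ and $\kappa>1/s$. The lemma follows. □

Very small positive weights are improbable under the prior. We remove them by the pigeonhole method of partial coloring, due to Beck (1981).

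**LEMMA 7.** *On the event of Lemma 6, there are a nonempty set $S\subset\{1,\dots,N\}$ and positive weights $w_i$, $i\in S$, such that*

$$\sum_Sw_i\ge\frac1{80},\quad\sum_Sw_iV_i\le C,\quad\Big\|\sum_Sw_iY_i\Big\|\le C\varepsilon,\quad\prod_S(Nw_i)\ge e^{-Cm}.\tag{11}$$

**PROOF.** Put $x_i=w_iV_i$, $y_i=Y_i/V_i\in\mathscr C$ and $\eta=1/800$. Let $S=\{i:x_i>0\}$. Suppose that some $T\subset S$, of size $l\ge1$, has

$$x(T):=\sum_Tx_i\le\eta(l/N)^{1+1/\gamma}.\tag{12}$$

The sums $\sum_T\xi_ix_iy_i$, for $\xi\in\{0,1\}^T$, lie in $x(T)\mathscr C$. By (1) and $m\le N$, this set is covered by at most $e^{l/10}$ balls of radius $x(T)\varepsilon(10N/l)^{1/\gamma}$.

One ball receives at least a fraction $e^{-l/10}$ of the $\xi$. It therefore receives two vectors $\xi,\xi'$ that differ in more than $l/5$ places. After interchanging them if necessary, $\xi_i-\xi_i'=-1$ in more than $l/10$ places.

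For $i\in T$, replace $x_i$ by $(1+\xi_i-\xi_i')x_i$. This removes more than $l/10$ indices from $S$. It changes the vector $x$ by at most $\eta l/N$ in $\ell_1$-norm, and it changes $\sum x_iy_i$ by at most $C\varepsilon l/N$.

Repeat until no set satisfies (12). The sizes $l$ used add up to at most $10N$, so the total changes are at most $1/80$ and $C\varepsilon$, respectively. Since $V_i\ge1$, the weights $w_i=x_i/V_i$ satisfy the first three inequalities in (11).

As (12) now fails, the $l$th smallest positive $x_i$ is at least $(\eta/N)(l/N)^{1/\gamma}$. Hence

$$\prod_S(Nx_i)\ge\eta^{|S|}\big(|S|!/N^{|S|}\big)^{1/\gamma}\ge\eta^Ne^{-N/\gamma}.$$

Dividing by $\prod_SV_i\le e^{Cm}$ gives the fourth inequality. □

We can now finish the proof of Theorem 1. Let $\mathscr H_M\subset\Omega^M$ be the event that positive weights $w_1,\dots,w_M$ satisfying (11) exist. Lemmas 6 and 7, with a union bound over the $2^N$ sets $S$, give an integer $1\le M\le N$ such that $\pi^M(\mathscr H_M)\ge e^{-Cm}$.

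Let $(\omega_1,\dots,\omega_M)$ have law $\pi^M$, and let $E_1,\dots,E_M$ be independent standard exponential variables, independent of the $\omega_i$. By additivity of gamma processes,

$$P=\sum_iE_iP_{\omega_i}\Big/\sum_iE_i\ \sim\ D_{M\alpha}.$$

Fix a point of $\mathscr H_M$ and its weights. The linear map $z\mapsto\sum z_iw_iY_i$ sends $[0,1/2]^M$ into $C\mathscr C$, which is covered by at most $e^m$ balls of radius $C\varepsilon$. The preimage of one of these balls has volume at least $2^{-M}e^{-m}$. Subtracting one of its points gives a set $Z\subset[-1/2,1/2]^M$, of the same volume, on which $\|\sum z_iw_iY_i\|\le C\varepsilon$.

The event that $E_i=Nw_i(1+z_i)$ for all $i$, for some $z\in Z$, has probability at least

$$\exp\Big(-2N\sum w_i\Big)\prod_i(Nw_i)\,\operatorname{vol}(Z)\ge e^{-Cm}.$$

On this event $\sum E_i\ge N/160$. Therefore

$$\|F(P)-F(Q)\|=\frac{\|\sum E_iY_i\|}{\sum E_i}\le C\varepsilon,\qquad\int W\,dP\le\frac{\sum E_iV_i}{\sum E_i}\le C.$$

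Integrating over $\mathscr H_M$ proves the theorem. □

**PROOF OF THEOREM 2.** We first bound $I_n=\int\prod_{i\le n}(f/f_0)(X_i)\,d\Pi(f)$ from below. Condition (i) allows at most $Cm_n$ values of $M$. So for one of them, say $M_n$, the set $S_n$ of pairs $(\tau,P)$ with $\tau\in T_n$ that satisfy (3) has $\mu\times D_{M_n\alpha}$-measure at least $e^{-Cm_n}$. Let $\nu_n$ be the normalized restriction of this measure to $S_n$.

With prior probability at least $e^{-Cm_n}$, the precision equals $M_n+a$ with $1\le a\le2$. The mixing distribution can then be written as $(1-t)P+tP'$, where $P\sim D_{M_n\alpha}$, $P'\sim D_{a\alpha}$ and $t\sim\operatorname{Beta}(a,M_n)$ are independent. The event $1/n\le t\le2/n$ has probability at least $n^{-2}2^{-M_n}$.

Given $(\tau,P)\in S_n$, let $f=K_\tau(\cdot,P)$, $O=\{f<f_0/2\}$ and $I=\{i\le n:X_i\in O\}$. For $t$ in the above range, the likelihood is at least

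$$c\,n^{-|I|}\prod_{i\notin I}f(X_i)\prod_{i\in I}K_\tau(X_i,P').$$

In the Pólya urn for $P'$, the probability that $|I|$ successive draws are all fresh draws from $\alpha$ is at least $1/|I|!\ge n^{-|I|}$. So the expectation of the last product is at least $n^{-|I|}\prod_{i\in I}K_\tau(X_i,\alpha)$.

Define $\tilde f=f$ off $O$, and $\tilde f=n^{-2}\min\{f_0,K_\tau(\cdot,\alpha)\}$ on $O$. Jensen's inequality gives

$$I_n\ge\exp\Big(-Cm_n-\sum_{i\le n}Z_n(X_i)\Big),\qquad Z_n=\int\log(f_0/\tilde f)\,d\nu_n.$$

We claim that $E_{f_0}Z_n\le C\varepsilon_n^2$ and that $E_{f_0}|Z_n|^j\le C_j\varepsilon_n^2$ for $j\ge2$. It suffices to prove these bounds for each $\log(f_0/\tilde f)$.

By (3), condition (ii) and Hölder's inequality, the set $O$ contributes $O((\log n)^j\varepsilon_n^{p'})$ to the $j$th absolute moment, for any $2<p'<p$ and $j\ge1$. This is $o(\varepsilon_n^2)$. Off $O$, use the inequalities

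$$-\log v\le1-v+C(\sqrt v-1)^2,\qquad|\log v|^j\le C_j(\sqrt v-1)^2,$$

valid for $v\ge1/2$ and $j\ge2$. Since $\int_{O^c}(f_0-f)\le0$ and $H(f,f_0)\le C\varepsilon_n$, the claim follows.

By Rosenthal's inequality, $\sum_iZ_n(X_i)$ exceeds its mean by $m_n$ with probability $O(m_n^{-j/2})$ for every $j\ge2$. As $m_n\ge n^{2c}$, the Borel–Cantelli lemma gives a constant $C_0$ such that $I_n\ge e^{-C_0m_n}$ for all large $n$, almost surely.

Take the tests $\varphi_n$ of Definition 3 with $A=C_0+2$. Almost surely, $\varphi_n=0$ for all large $n$. By Fubini's theorem,

$$E_{f_0}\Big[(1-\varphi_n)\int_{\|f-f_0\|_1>B\varepsilon_n}\prod_{i\le n}\frac{f}{f_0}(X_i)\,d\Pi(f)\Big]\le2e^{-Am_n}.$$

By Markov's inequality and the Borel–Cantelli lemma, the quantity in brackets is almost surely at most $e^{-(C_0+1)m_n}$ for all large $n$. Division by $I_n$ completes the proof. □
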